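\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathcal P}
\newcommand{\EE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\smin}{\sigma_{\min}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title{Approximation of oversampled shift-invariant frames by tight FIR
filter banks of comparable length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A shift-invariant frame with finitely supported generators (an FIR filter
bank) becomes tight when the inverse square root of its frame operator is
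applied. This usually destroys the finite support, and truncating the
result destroys tightness. We show that both properties can be kept.
Consider complex filter banks with $M$ channels and decimation factor $a$,
where $M>a$ on $\Z$ and $M\ge(3^d+1)(2a+d)$ on $\Z^d$, $d\ge2$. If the
polyphase matrix has degree $n$ and the frame bounds are $1\pm\eps$, then
there is an exactly tight filter bank of degree at most $Cn$ at distance at
most $C\eps$ in the operator norm. It has the same channels and decimation,
and $C$ depends only on $d$ and $M$. Under the same assumptions, best
approximation of a tight frame by tight FIR filter banks is as good as
unconstrained best approximation, up to constant factors in length and
error. Canonical tight frames of FIR filter banks are approximated at an
exponential rate with the optimal order of dependence on the condition
number. On $\Z$, for $M>a$, we also treat Gabor frames, and we show that
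every tight frame of the periodic model is the periodization of a tight FIR
filter bank whose length is proportional to the period.
\end{abstract}

\noindent Key words: Shift-invariant systems, tight frames, paraunitary
filter banks, Laurent operator, polynomial loops, Gabor frame, periodic
model.

\section{Introduction}

Let $\Gamma\subset\Z^d$ be a lattice of index $a$ and let
$g_0,\dots,g_{M-1}\in\ell^2(\Z^d)$ be complex sequences. The translates
$g_{m,\gamma}=g_m(\cdot-\gamma)$, $\gamma\in\Gamma$, form a
\emph{shift-invariant system}, or a filter bank with $M$ channels and
decimation factor $a$. It is \emph{FIR} if the $g_m$ have finite support,
and \emph{oversampled} if $M>a$. It is a frame with bounds $A,B>0$ if
\[
A\|f\|_2^2\le\sum_{m,\gamma}|\langle f,g_{m,\gamma}\rangle|^2\le B\|f\|_2^2,
\qquad f\in\ell^2(\Z^d).
\]
We write $F$ for the analysis operator
$f\mapsto(\langle f,g_{m,\gamma}\rangle)$ and $S=F^*F$ for the frame
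operator. In this paper \emph{tight} always means $A=B=1$.

The functions $S^{-1/2}g_m$ generate the canonical tight frame. For FIR
filter banks on $\Z$, Strohmer~\cite{Str99} proved that finite sections and
periodic models approximate the dual frame exponentially fast, at a rate
governed by the number
\begin{equation}\label{q}
q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\kappa=B/A,
\end{equation}
of Demko, Moss and Smith~\cite{DMS}. For the canonical tight frame he
obtained exponential convergence with unspecified constants. See
\cite{BJ,Str01} for related results in $L^2(\R)$. The finitely supported
approximations produced in this way generate frames which are in general
only \emph{nearly} tight. Exact tightness is a system of quadratic
equations whose size grows with the filter length, and a small residual
does not by itself say that a solution is near. Our aim is to prove that it
is, with constants independent of the length.

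Tight FIR filter banks correspond to isometry-valued trigonometric
polynomials, and the closest earlier work concerns loops in $SU(M)$.
Polynomial loops are dense~\cite{PS,Law}. Oswald and Shingel showed that a
loop of H\"older class $\alpha$ is approximated by polynomial loops of
degree $n$ with error $O(n^{-\alpha/(\alpha+1)})$ if $\alpha>1/2$
\cite{OS1}, and with error $O(n^{-\alpha+\eta})$ for every $\eta>0$ if
$\alpha>1$ \cite{OS2}. These are asymptotic statements about a fixed loop
in one variable. If channels may be added, a slightly rescaled nearly tight
system on $\Z$ can be completed by spectral factorization. This is the
usual device in quantum signal processing, see~\cite{Haah}, and the added
channels have size $\sqrt\eps$ when the frame bounds are $1\pm\eps$. The
question we study is similar in spirit to the Paulsen problem~\cite{HM},
with a bound on the support in place of the equal-norm condition. We know
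of no earlier answer that is uniform in the length.

Our main result is Theorem~\ref{main}. It says that an FIR filter bank with
frame bounds $1\pm\eps$ lies within $C\eps$ of a tight FIR filter bank that
is at most $C$ times as long. On $\Z$ it holds for every oversampled filter
bank (Section~\ref{s:one}). On $\Z^d$, $d\ge2$, we prove it for
$M\ge(3^d+1)(2a+d)$ (Section~\ref{s:multi}). Under these assumptions all
the usual rates of polynomial approximation carry over to tight FIR filter
banks (Section~\ref{s:rate}). Section~\ref{s:periodic} treats the periodic
model on $\Z$.

Several ideas in the proofs are borrowed. Cutting a loop into factors close
to the identity follows~\cite{PS,OS1}, and the control of the number of
factors follows Gromov's quantitative homotopy theory~\cite{Gro}. In
Section~\ref{s:multi} we reach general position by a colouring argument
modelled on Donaldson's~\cite{Don}. We then absorb the defect by small
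oscillations in orthogonal directions, as in Nash's construction of
isometric embeddings~\cite{Nash}. Small terms of high degree are also used
in~\cite{Chao} to stabilize a factorization.

We use the following notation. Functions of $\theta\in\R^d$ are
$2\pi$-periodic in each variable and may be matrix valued. We write
$|\cdot|$ for the operator norm of a matrix, $\smin$ for its smallest
singular value, and $\|f\|=\sup_{\theta\in\R^d}|f(\theta)|$. The space
$\PP_n$ consists of the trigonometric polynomials of degree at most $n$,
that is, with frequencies in $[-n,n]^d$. For complex $\theta$ we let
$f^*(\theta)$ be the adjoint of $f(\bar\theta)$, and we put
$\Omega_\tau=\{\theta\in\C^d:\max_j|\Im\theta_j|<\tau\}$. The letters $C,c$
denote positive constants which depend only on $d$ and $M$ and may change
from line to line.

\section{Tight frames and Laurent operators}

Write $\Gamma=D\Z^d$ and choose representatives $r_1,\dots,r_a$ of
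$\Z^d/\Gamma$. Then $F$ is a block Laurent operator. Its symbol is the
$M\times a$ \emph{polyphase matrix}
\[
G_{m,j}(\theta)=\sum_{l\in\Z^d}\overline{g_m(r_j+Dl)}\,e^{-il\cdot\theta}.
\]
The frame inequality reads $AI\le G^*G\le BI$, and the canonical tight
frame has the symbol $G(G^*G)^{-1/2}$. The system is tight if and only if
$G^*G=I$, in which case $G$ is called \emph{paraunitary}. It is FIR if and
only if $G$ is a trigonometric polynomial, and we measure its length by the
degree of $G$. For two systems we have
$\|g_m-\tilde g_m\|_2\le\|F-\tilde F\|=\|G-\tilde G\|$.

\begin{theorem}\label{main}
Assume that
\begin{equation}\label{hyp}
d=1\ \text{ and }\ M>a,\qquad\text{or}\qquad
d\ge2\ \text{ and }\ M\ge(3^d+1)(2a+d).
\end{equation}
There is a constant $C=C(d,M)$ with the following property. If $n\ge1$ and
$P\in\PP_n$ is an $M\times a$ matrix with $\|P^*P-I\|\le\eps$, then there is
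an $M\times a$ matrix $U\in\PP_{Cn}$ with
\[
U^*U=I\qquad\text{and}\qquad\|U-P\|\le C\eps .
\]
\end{theorem}

We call $\|P^*P-I\|$ the \emph{defect} of $P$. If the defect is $\eps\le1$,
then every tight frame, FIR or not, has distance at least $\eps/3$ from
$P$. So the estimate is optimal up to the constant.

\subsection{Polynomial approximation of symbols}

For $f\in\PP_n$, Bernstein's inequalities give
$\|\partial_jf\|\le n\|f\|$ and
$|f(\theta)|\le e^{n\sum_j|\Im\theta_j|}\|f\|$. Let $w$ be a continuous,
piecewise linear function with compact support, or a tensor product of such
functions. Its Fourier transform is integrable. By Poisson summation:
\begin{equation}\label{mult}
\text{the Fourier multiplier $w(k/m)$ is bounded in $\|\cdot\|$, uniformly
in $m>0$.}
\end{equation}
Let $v$ be the trapezoid that equals $1$ on $[-1,1]$ and $0$ outside
$[-2,2]$. The de la Vall\'ee Poussin operator $V_m$ has the multiplier
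$\prod_jv(k_j/m)$. By Jackson's theorem,
$\|f-V_mf\|\le C\operatorname{Lip}(f)/m$ for $m\ge1$. For an integer
$N\ge1$ put
\[
K_N(z)=\sum_{k>0}\bigl(1-v(k/N)\bigr)z^k=\frac{z^{N+1}(1-z^N)}{N(1-z)^2}.
\]
If $Ny\ge1$, then
\begin{equation}\label{kernel}
\frac1{2\pi}\int_0^{2\pi}|K_N(e^{ix-y})|\,dx
\le\frac{e^{-Ny}}{N\sinh y}\le e^{-Ny}.
\end{equation}
Shifting the contour in one variable at a time, we obtain for holomorphic
$f$
\begin{equation}\label{trunc}
\|f-V_Nf\|\le Ce^{-N\tau}\sup_{\Omega_\tau}|f|\qquad(N\tau\ge1).
\end{equation}

The next lemma is the Chebyshev argument of~\cite{DMS}, applied to the
inverse square root.

\begin{lemma}\label{cheb}
Let $G\in\PP_n$ have frame bounds $A,B$ and let $q$ be as in~\eqref{q}. For
each $k\ge0$ there is $P_k\in\PP_{(2k+1)n}$ with
$\|P_k-G(G^*G)^{-1/2}\|\le2q^{k+1}$.
\end{lemma}

\begin{proof}
We may assume $A<B$. Let $T$ be the Chebyshev polynomial of degree $k+1$,
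and put $\ell(x)=(B+A-2x)/(B-A)$ and $r_t(x)=T(\ell(x))/T(\ell(-t^2))$.
Then $|r_t|\le1/T(\ell(0))\le2q^{k+1}$ on $[A,B]$. The function
\[
p(x)=\frac2\pi\int_0^\infty\frac{1-r_t(x)}{x+t^2}\,dt
\]
is a polynomial of degree at most $k$, and $|\sqrt x\,p(x)-1|\le2q^{k+1}$
on $[A,B]$. Take $P_k=G\,p(G^*G)$.
\end{proof}

\begin{corollary}\label{boost}
To prove Theorem~\ref{main} for given $d,M,a$, it is enough to prove it for
$0<\eps\le c$ with $C\eps^\alpha$ in place of $C\eps$, for some fixed
$\alpha>0$.
\end{corollary}

\begin{proof}
For $\eps=0$ take $U=P$, and for $\eps$ bounded below take a constant $U$.
For small $\eps$ apply Lemma~\ref{cheb} to $P$ with $k+1\ge1/\alpha$. Here
$q\le\eps$ and $\|P-P(P^*P)^{-1/2}\|\le\eps$. Hence $\|P_k-P\|\le3\eps$,
and $P_k$ has defect at most $C\eps^{k+1}$. Apply the weaker statement to
$P_k$.
\end{proof}

\section{Nearly tight frames in $\ell^2(\Z)$}\label{s:one}

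In this section $d=1$, $M\ge2$ and $z=e^{i\theta}$. We first prove an
approximation result whose dependence on the accuracy is poor, but whose
constants do not depend on the loop. It rests on a polynomial substitute
for the exponential map.

\begin{lemma}\label{psi}
There is $r_0=r_0(M)>0$ with the following property. For each integer
$N\ge1$ there is a map $\Psi_N$, from the $\su(M)$-valued $X\in\PP_N$ with
$\|X\|\le r_0$ to the $SU(M)$-valued elements of $\PP_{CN}$, such that
$\Psi_N(0)=I$ and
\[
\|\Psi_N(X)-\Psi_N(X')-(X-X')\|\le Cr\|X-X'\|
\quad\text{if }\|X\|,\|X'\|\le r\le r_0 .
\]
\end{lemma}

\begin{proof}
For real $h\in\PP_{2N}$ let $\rho=\frac12V_{N/2}h$, and let $y$ be the part
of $h-V_{N/2}h$ with positive frequencies. Then $h=2\rho+y+\bar y$, and
$\|\rho\|+\|y\|\le C\|h\|$ by~\eqref{mult}. Both $\rho^2$ and $|y|^2$
belong to $\PP_{2N}$. For real $\varphi\in\PP_N$ of small norm, the
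contraction principle therefore gives a small real solution $h\in\PP_{2N}$
of
\[
h=-\varphi^2-\rho^2-|y|^2 .
\]
It vanishes for $\varphi=0$ and is $Cr$-Lipschitz in $\varphi$ on the ball
of radius $r$. The equation says that $|1+\rho+i\varphi|^2+|1+y|^2=2$. Thus
\[
R(\varphi)=\frac12
\begin{pmatrix}1+\rho+i\varphi&-1-\bar y\\1+y&1+\rho-i\varphi\end{pmatrix}
\begin{pmatrix}1&1\\-1&1\end{pmatrix}
\]
has values in $SU(2)$. It equals $I+\varphi Z$ plus a $Cr$-Lipschitz
remainder, where $Z\ne0$ is a constant element of $\su(2)$.

Embed $SU(2)$ in $SU(M)$. Since $\su(M)$ is simple, it has a basis of
conjugates $O_lZO_l^*$. For $X=\sum_l\varphi_lO_lZO_l^*$ put
$\Psi_N(X)=\prod_lO_lR(\varphi_l)O_l^*$.
\end{proof}

\begin{proposition}\label{crude}
Let $f$ be an $SU(M)$-valued loop with $\operatorname{Lip}(f)\le m$, where
$m\ge1$, and let $0<\delta<1$. There is an $SU(M)$-valued polynomial $W$ of
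degree at most $Cm\delta^{-3}$ with $\|W-f\|\le\delta$.
\end{proposition}

\begin{proof}
Maps from the boundary of the unit square to $SU(M)$ with bounded Lipschitz
constant have extensions to the square with bounded Lipschitz constant.
Indeed, these maps form a compact family, so they are uniformly close to
finitely many smooth maps. The latter extend because $SU(M)$ is simply
connected, and close maps are joined by short geodesics.

Cut the circle into $\lceil m\rceil$ equal arcs. Over each endpoint join
$I$ to the value of $f$ by a shortest geodesic. Rescale each arc to length
one and fill in the resulting squares. This gives a homotopy $f_t$ from $I$
to $f$ which is $Cm$-Lipschitz in $\theta$ and $C$-Lipschitz in $t$.

For a large integer $K$ write $f_{l/K}f_{(l-1)/K}^*=e^{X_l}$, with
$\|X_l\|\le C/K$ and $\operatorname{Lip}(X_l)\le Cm$. Let
$N=\lceil mK^2\rceil$. Then $\|V_NX_l-X_l\|\le CK^{-2}$, and hence
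$\|\Psi_{2N}(V_NX_l)-e^{X_l}\|\le CK^{-2}$. The ordered product of these
$K$ polynomials has degree at most $CmK^3$ and is within $C/K$ of $f$. Take
$K=\lceil C/\delta\rceil$.
\end{proof}

To reach an arbitrarily high accuracy without a further loss in the degree,
we shall correct a nearly tight system so that it has an FIR dual. For this
we separate the zeros of one entry into those near the real axis and the
rest. We use the minimum modulus theorem \cite[Ch.~I, Theorem~11]{Lev}: if
$f$ is entire, $f(0)=1$ and $0<\eta\le1$, then
\[
\log|f(\zeta)|\ge-\Bigl(2+\log\frac{3e}{2\eta}\Bigr)\log\max_{|w|=2eR}|f(w)|
\]
for $|\zeta|\le R$, outside discs whose radii have sum at most $4\eta R$.

\begin{lemma}\label{interp}
Let $p\in\PP_n$ be scalar with $\frac12\le|p|\le2$ on $\R$. Let
$\lambda\ge1$ and $\tau=\lambda/n$. The zeros of $p$ in $\C/2\pi\Z$ can be
divided into \emph{inner} zeros, all in $\Omega_{2\tau}$, and \emph{outer}
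zeros, so that the following holds. For each integer $N\ge n$ and each
bounded holomorphic $f$ on $\Omega_{3\tau}$ there is $Jf\in\PP_{n+2N}$ such
that $(Jf-f)/p$ is holomorphic at the inner zeros, $(Jf)/p$ is holomorphic
at the outer zeros, and
\[
\|Jf-f\|\le e^{C\lambda-N\tau}\sup_{\Omega_{3\tau}}|f| .
\]
\end{lemma}

\begin{proof}
Apply the minimum modulus theorem to $p(x+\zeta)/p(x)$, for real $x$, with
$R=2\tau$ and $\eta=1/64$. We find $\mu=e^{-C\lambda}$ such that the open
set $\{|p|<\mu\}\subset\C$ meets each disc $|\theta-x|\le2\tau$ in a set
covered by discs of total diameter at most $\tau/4$. Consequently a
component of $\{|p|<\mu\}$ that contains a point
$\theta_0\in\Omega_{3\tau/2}$ cannot reach the circle
$|\theta-\theta_0|=\tau/2$. Let $\mathcal D$ be the union of
$\Omega_{3\tau/2}$ and all these components. Then
$\mathcal D\subset\Omega_{2\tau}$, and $|p|\ge\mu$ on $\partial\mathcal D$.
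The inner zeros are those in $\mathcal D$.

On $\Omega_{3\tau}$ we have $|p'|\le2ne^{3\lambda}$. So $|p|\ge\mu/2$
within distance $\rho=\mu e^{-3\lambda}/(4n)\le\tau/4$ of
$\partial\mathcal D$. Let $\psi$ be the indicator function of $\mathcal D$,
mollified on the scale $\rho$. It equals $1$ on $\Omega_\tau$ and near the
inner zeros. It vanishes near the outer zeros and outside
$\Omega_{5\tau/2}$. Moreover
\begin{equation}\label{dbar}
|\bar\partial\psi/p|\le ne^{C\lambda}.
\end{equation}

Let $r$ be the sum of the principal parts of $f/p$, in the variable $z$, at
the inner zeros. It is a rational function of $z$ that is bounded at $0$
and $\infty$, so $pr\in\PP_n$. The function $h=f/p-r$ is holomorphic near
the support of $\psi$. Define
\[
Jf=p\,(r+V_Nh).
\]
This has the required behaviour at all zeros, and $f-Jf=p\,(h-V_Nh)$.

For $k\ge1$, Green's formula on the half cylinder $\Im\theta<0$ gives
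\[
\hat h(k)=c_0\iint_{\Im\theta<0}h\,e^{-ik\theta}\,\bar\partial\psi
=c_0\iint_{\Im\theta<0}\frac fp\,e^{-ik\theta}\,\bar\partial\psi ,
\]
with an absolute constant $c_0$. The term with $r$ drops out because
$(1-\psi)re^{-ik\theta}$ is smooth, vanishes near the real axis and tends
to zero as $\Im\theta\to-\infty$. For $k\le-1$ use the upper half cylinder.
Thus $h-V_Nh$ is an integral of $f\bar\partial\psi/p$ against the kernel
$K_N$ over the region $\tau\le|\Im\theta|\le3\tau$. By \eqref{kernel} and
\eqref{dbar} it is bounded by $C\tau ne^{C\lambda}e^{-N\tau}\sup|f|$, and
$\tau n=\lambda$.
\end{proof}

\begin{proposition}\label{bezout}
Let $P=(p_1,\dots,p_M)^T\in\PP_n$ have defect at most $\eps$, where
$0<\eps\le c$, and suppose that $|p_1|\ge\frac12$ on $\R$. There are a
column $\tilde P$ and a row $Q$ in $\PP_{Cn}$ with
\[
Q\tilde P=1,\qquad\|\tilde P-P\|+\|Q-P^*\|\le C\eps .
\]
\end{proposition}

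\begin{proof}
Let $\lambda=\frac17\log(1/\eps)$, $\tau=\lambda/n$ and $\Delta=P^*P$. On
$\Omega_{3\tau}$ we have $|\Delta-1|\le\eps e^{6\lambda}\le\frac12$ and
$|p_j|,|p_j^*|\le2e^{3\lambda}$. Apply Lemma~\ref{interp} to $p=p_1$. We
can choose $N\le Cn$ so that $\|Jf-f\|\le\eps$ for all the functions $f$
that occur below. Put $\tilde p_j=p_j$ for $j\ne2$, and
\[
\tilde p_2=1+J(p_2-1),\qquad Q_2=1+J(p_2^*/\Delta-1),\qquad
Q_j=J(p_j^*/\Delta)\quad(j\ge3).
\]
At an inner zero, $\sum_{j\ge2}Q_j\tilde p_j$ is congruent modulo $p_1$ to
$1-p_1^*p_1/\Delta$, and hence to $1$. At an outer zero it is congruent to
$1\cdot1$. Therefore
\[
Q_1=\Bigl(1-\sum_{j\ge2}Q_j\tilde p_j\Bigr)\Big/p_1
\]
is a trigonometric polynomial of degree at most $Cn$. The estimate for
$Q_1$ follows from the others, since $|p_1|\ge\frac12$ on $\R$.
\end{proof}

We need two more standard facts. The first is the matrix Fej\'er--Riesz
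theorem~\cite{DR}. It states that a positive definite $X\in\PP_n$ equals
$H^*H$, where $H$ is a polynomial in $z$ of degree at most $n$ with
$\det H\ne0$ for $|z|\le1$.

The second is that a unit vector $u\in\PP_n$ is the first column of a
unitary matrix in $\PP_{Cn}$, see~\cite{Vai}. Indeed, if
$\sum_{k=0}^Ku_kz^k$ is a unit vector and $K\ge1$, then $u_0\perp u_K$.
Multiplication by $I-\Pi+z^{-1}\Pi$, where $\Pi$ projects onto $u_K$,
lowers the degree, and one continues by induction.

\begin{proof}[Proof of Theorem~\ref{main} for $d=1$]
We begin with $a=1$, and we verify the hypothesis of Corollary~\ref{boost}
with $\alpha=1/6$.

\emph{Step 1: an FIR dual.} The loop $P/|P|$ is $Cn$-Lipschitz. Lift it
horizontally to $SU(M)$, and close the lift by a geodesic in the connected
stabilizer of $e_1$. This gives a $Cn$-Lipschitz loop in $SU(M)$ with first
column $P/|P|$. Proposition~\ref{crude} with $\delta=1/8$ yields a unitary
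$W\in\PP_{Cn}$ such that the first entry of $W^*P$ has modulus at least
$\frac12$. We may replace $P$ by $W^*P$. Let $\tilde P$ and $Q$ be given by
Proposition~\ref{bezout}.

\emph{Step 2: an exact solution.} The Hermitian matrix
\[
X=I+(1-\tilde P^*\tilde P)\,Q^*Q
\]
belongs to $\PP_{n_1}$ for some $n_1\le Cn$. It satisfies
$\|X-I\|\le C\eps$ and $\tilde P^*X\tilde P=1$. Factor $X=H^*H$ as above.
Then $U_1=H\tilde P\in\PP_{Cn}$ is a unit vector. The matrix $H$ is nearly
unitary, but it need not be close to a constant. We show that it varies
slowly.

\emph{Step 3: the factor $H$.} We have $H=(H^{-1})^*+E$, where
$E=(H^{-1})^*(X-I)$ has norm at most $C\eps$. Since $(H^{-1})^*$ has no
positive frequencies, $\hat H(k)=\hat E(k)$ for $k>0$. Put
$m=n_1\sqrt\eps$ and write
\[
H-V_mH=\sum_{0\le j<\log_2(1/\sqrt\eps)}(V_{2^{j+1}m}-V_{2^jm})H .
\]
The $j$-th term is the result of applying the multiplier $w(k/(2^jm))$ to
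$E$, where $w$ is the restriction of $v(t/2)-v(t)$ to $t>0$. So
\eqref{mult} gives
\[
\|H-V_mH\|\le C\eps\log(1/\eps).
\]
Let $\Theta$ be the unitary polar factor of $V_mH$. Then
$\|\Theta-H\|\le C\eps\log(1/\eps)$, and $\operatorname{Lip}(\Theta)\le Cm$
by Bernstein's inequality. The winding number of $\det\Theta$ equals that
of $\det H$, which is zero. Hence $\det\Theta=e^{iM\varphi}$ with a real,
periodic, $Cm$-Lipschitz function $\varphi$.

\emph{Step 4: removal of $\Theta$.} There are unitary
$W_1,W_2\in\PP_{Cn}$ such that
\[
\|W_1-e^{-i\varphi}\Theta\|\le\eps^{1/6},\qquad
\|W_2-\operatorname{diag}(e^{-i\varphi},e^{i\varphi},1,\dots,1)\|\le\eps^{1/6}.
\]
For $m\ge\frac12$ this follows from Proposition~\ref{crude}, because
$m(\eps^{1/6})^{-3}=n_1$. For $m<\frac12$ both loops are constant. The unit
vector $U_2=W_1^*U_1$ is within $C\eps^{1/6}$ of $e^{i\varphi}P$. Complete
it to a unitary $W_3\in\PP_{Cn}$ with $W_3e_1=U_2$. Then $U=W_3W_2e_1$ is a
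unit vector in $\PP_{Cn}$, and
\[
\|U-P\|\le\|e^{-i\varphi}U_2-P\|+\eps^{1/6}\le C\eps^{1/6}.
\]
By Corollary~\ref{boost}, the theorem holds for $a=1$.

Now let $a>1$ and let $\eps$ be small. Choose a polynomial unit vector
within $C\eps$ of the first column of $P$, and complete it to a unitary
$W\in\PP_{Cn}$. Then
\[
W^*P=\begin{pmatrix}1&0\\0&P'\end{pmatrix}+O(\eps),
\]
where the lower right block $P'\in\PP_{Cn}$ has size $(M-1)\times(a-1)$ and
defect at most $C\eps$. Induction on $a$ completes the proof.
\end{proof}

For orthonormal bases there is one obstruction, since the determinant of a
unitary polynomial matrix is a monomial. It is the only one.

\begin{corollary}\label{square}
Let $d=1$ and $M=a$. Let $P\in\PP_n$ have defect at most $\eps$, and let
$\|\det P-\omega z^k\|\le\eps$ for some $|\omega|=1$ and $k\in\Z$. Then
there is a unitary $U\in\PP_{Cn}$ with $\|U-P\|\le C\eps$.
\end{corollary}

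\begin{proof}
We may assume that $\eps$ is small. After $M-1$ steps of the preceding
induction, $P=W\operatorname{diag}(I,p)+O(\eps)$ with a unitary
$W\in\PP_{Cn}$ and a scalar $p\in\PP_{Cn}$. Taking determinants, we see
that $p$ is within $C\eps$ of a unimodular monomial. That monomial
necessarily lies in $\PP_{Cn}$. Replace $p$ by it.
\end{proof}

\section{Nearly tight frames in $\ell^2(\Z^d)$}\label{s:multi}

In several variables a positive polynomial matrix need not have a square
polynomial factor, so Step~2 above is not available. Instead we use the
redundancy to construct polynomial directions that are exactly orthogonal
to the symbol. For a set $S$ of row indices, $\Phi_S$ denotes the
corresponding rows of $\Phi$, and $E_S$ denotes the corresponding columns
of the $M\times M$ identity matrix.

The first lemma puts a symbol in general position. Its constants do not
depend on $\tau$.

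\begin{lemma}\label{generic}
Let $M>a+d$. Let $\Phi$ be a paraunitary $M\times a$ symbol that is
holomorphic on $\Omega_\tau$, with $|\Phi|\le e^{(d+1)\lambda}$ there, where
$\lambda\ge C$. Then there is a paraunitary $\Phi'$, holomorphic on
$\Omega_{c\tau}$, such that $\|\Phi'-\Phi\|\le Ce^{-\lambda}$ and
\[
|\Phi'|\le e^{C\lambda},\qquad\smin(\Phi'_S)\ge e^{-C\lambda}
\quad\text{on }\Omega_{c\tau}
\]
for every set $S$ of $a+d$ rows.
\end{lemma}

\begin{proof}
Put $\beta=(d+2)\lambda$. We shall multiply $\Phi$ from the left by at most
$2^d$ matrices $e^{X(\theta)}$, with $|X|\le1$ on $\Omega_{2c\tau}$. The
constant $c\le\frac12$ is fixed below, and the lower bound for $\lambda$ is
chosen after it. Since $\Phi^*\Phi=I$ on $\Omega_\tau$, each intermediate
function $Y$ satisfies $|Y|\le e^\beta$ and $\smin(Y)\ge e^{-\beta}$ on
$\Omega_{2c\tau}$.

\emph{A local statement.} Let $\mathcal Q\subset\R^d$ be a cube of side at
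most $2\pi\tau$, and let $0<\eta\le e^{-\lambda}$. We claim that there is a
constant skew-Hermitian matrix $X_{\mathcal Q}$ with
$|X_{\mathcal Q}|\le\eta$ such that
\begin{equation}\label{local}
\smin\bigl((e^{X_{\mathcal Q}}Y)_S\bigr)\ge\eta^{C_1}
\quad\text{on }\mathcal Q+i[-c\tau,c\tau]^d\quad\text{for all }S,
\end{equation}
where $C_1$ does not depend on $c$.

Consider the vectors $Y(\theta)u$, with $\theta$ in this box and $u$ in the
unit sphere of $\C^a$. By Cauchy's estimates they are covered by at most
$(Ce^\beta/(ct))^{2d+2a-1}$ balls of radius $t<1$, centred at vectors $w$
with $|w|\ge e^{-\beta}$. For each centre and each $S$, the set of
$W\in U(M)$ with $|(Ww)_S|\le2t$ has Haar measure at most
$C(te^\beta)^{2a+2d}$. The union of these sets therefore has measure at
most $te^{C\lambda}$. Here powers of $1/c$ have been absorbed into a factor
$e^\lambda$. The set $\{e^X:X^*=-X,\ |X|\le\eta\}$ has measure at least
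$\eta^{M^2}/C$. So it contains a point outside the union if $t=\eta^{C_1}$
with $C_1$ large. This proves the claim.

If $\tau\ge1$, apply the claim to a period cube with $\eta=e^{-\lambda}$,
and the lemma follows.

\emph{The case $\tau<1$.} Divide the torus into cubes of side
$\ell=\pi/\lceil\pi/\tau\rceil\in[\tau/2,\tau]$. Colour them with $2^d$
colours according to the parities of their indices. For each colour, the
concentric cubes of side $2\ell$ tile the torus. Define
\[
t_0=1,\qquad\eta_k=t_{k-1}e^{-(d+4)\lambda},\qquad t_k=\eta_k^{C_1}
\qquad(1\le k\le2^d).
\]
Thus $t_k\ge e^{-C\lambda}$, with $C$ independent of $c$.

At stage $k$, choose $X_{\mathcal Q}$ as in~\eqref{local} for each cube
$\mathcal Q$ of colour $k$, with $\eta=\eta_k$ and the current function
$Y$. Let $\tilde X$ be the periodic step function that equals
$X_{\mathcal Q}$ on the doubled cube. Let $X$ be its convolution with
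\[
\gamma(\theta)=\Bigl(\frac{C_2\lambda}{\pi\ell^2}\Bigr)^{d/2}
\exp\Bigl(-\frac{C_2\lambda}{\ell^2}\sum_j\theta_j^2\Bigr).
\]
Then $X$ is entire, periodic, and skew-Hermitian on $\R^d$. Replace $Y$ by
$e^XY$.

Given $C_2$, choose $c$ so small that $|\gamma(x+iy)|\le e^\lambda\gamma(x)$
on $\Omega_{2c\tau}$. On this tube we then have
\[
|X|\le\eta_ke^\lambda,\qquad
|X(\theta)-X_{\mathcal Q}|\le Ce^{\lambda-C_2\lambda/4}
\quad\text{if }\Re\theta\in\mathcal Q .
\]
The first bound shows that stage $k$ changes $Y$ by at most
$2t_{k-1}e^{-\lambda}$. The second shows that
$|e^XY-e^{X_{\mathcal Q}}Y|\le t_k/4$ over the cubes of colour $k$, if
$C_2$ is large enough. This choice of $C_2$ does not involve $c$. All later
stages together change $Y$ by at most $t_k/4$. The final function $\Phi'$
therefore satisfies $\smin(\Phi'_S)\ge t_k/2$ over the cubes of colour $k$,
and $\|\Phi'-\Phi\|\le Ce^{-\lambda}$.
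\end{proof}

We next use Skoda's division theorem~\cite[Th\'eor\`eme~1]{Sko} in the
following form. Let $f=(f_1,\dots,f_p)$ be holomorphic on a pseudoconvex
domain in $\C^d$, let $\psi$ be plurisubharmonic, and let
$\nu=\min(d,p-1)$. If the right side below is finite, then there is a
holomorphic $g$ with $\sum_jf_jg_j=1$ and
\[
\int|g|^2|f|^{-4\nu}e^{-\psi}\le2\int|f|^{-4\nu-2}e^{-\psi}.
\]

\begin{lemma}\label{corona}
Let $Y$ be a periodic holomorphic $(a+d)\times a$ matrix on
$\Omega_\sigma$, with $|Y|\le R$ and $\smin(Y)\ge1/R$, where $R\ge2$. Then
$Y$ has a periodic holomorphic left inverse $L$ on $\Omega_{\sigma/2}$ with
$|L|\le R^C$.
\end{lemma}

\begin{proof}
Rescale so that $\sigma=1$. This changes the period, whose size plays no
role. The vector $f$ of the $a\times a$ minors of $Y$ satisfies
$R^{-C}\le|f|\le R^C$. For $x\in\R^d$ apply Skoda's theorem on $\Omega_1$
with $\psi=(d+1)\log(1+|\theta-x|^2)$. Together with the mean value
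inequality it gives a solution $g^x$ of $\sum_jf_jg_j^x=1$ with
\[
|g^x(\theta)|\le R^C(1+|\theta-x|)^{d+1}\quad\text{on }\Omega_{1/2}.
\]
We may take $x\mapsto g^x$ to be constant on small cubes, and to satisfy
$g^{x+\omega}(\theta+\omega)=g^x(\theta)$ for all periods $\omega$. Then
\[
g(\theta)=\pi^{-d/2}\int_{\R^d}e^{-\sum_j(\theta_j-x_j)^2}g^x(\theta)\,dx
\]
is a periodic solution with $|g|\le R^C$. Multiply the adjugate of the
$j$-th square submatrix of $Y$ by $g_j$, extend it by zero columns, and sum
over $j$. This gives $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} for $d\ge2$]
Let $\eps>0$ be small, and put
\[
\lambda=\frac{\log(1/\eps)}{2d+1},\qquad\tau=\frac\lambda n .
\]
On $\Omega_\tau$ we have $|P^*P-I|\le\eps e^{2d\lambda}\le\frac12$. So
$\Phi=P(P^*P)^{-1/2}$ is holomorphic there, with
$|\Phi|\le e^{(d+1)\lambda}$, and $\|\Phi-P\|\le\eps$. Let $\Phi'$ be given
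by Lemma~\ref{generic}. By Corollary~\ref{boost} it is enough to find a
paraunitary $U\in\PP_{Cn}$ with $\|U-\Phi'\|\le Ce^{-\lambda}$.

\emph{Step 1: exact linear relations.} Let $s$ run through
$\{-1,0,1\}^d$, and let $\circ$ be one further index. By~\eqref{hyp} there
are pairwise disjoint sets of rows $S_s,S_\circ$ of size $a+d$ and
$T_s,T_\circ$ of size $a$. Lemma~\ref{corona} gives left inverses
$L_s,L_\circ$ of $\Phi'_{S_s},\Phi'_{S_\circ}$ that are holomorphic and
bounded by $e^{C\lambda}$ on $\Omega_{c\tau}$. Put
\[
t_s=V_N(\Phi'_{T_s}L_s),\qquad
t_\circ=V_N\bigl((\Phi'_{T_\circ}-I)L_\circ\bigr).
\]
Their norms are bounded by a number $\Lambda=e^{C\lambda}\ge e^\lambda$
that does not depend on $N$. Let $P'$ agree with $V_N\Phi'$ outside the
rows in $T_s$ and $T_\circ$, and define these rows by
\[
P'_{T_s}=t_sP'_{S_s},\qquad P'_{T_\circ}=I+t_\circ P'_{S_\circ}.
\]
Since $n\tau=\lambda$, estimate~\eqref{trunc} allows us to choose $N\le Cn$
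with $\|P'-\Phi'\|\le\Lambda^{-12}$. Set
\[
Q=E_{T_\circ}-E_{S_\circ}t_\circ^*,\qquad
\Xi_s=E_{T_s}-E_{S_s}t_s^*,\qquad
H_s=E_{T_s}-Q\,(P'_{T_s})^* .
\]
Then $Q^*P'=I$. Because the sets of rows are disjoint, we have the exact
identities
\begin{equation}\label{rel}
\Xi_s^*P'=H_s^*P'=0,\qquad\Xi_s^*H_s=I,\qquad
\Xi_s^*H_{s'}=\Xi_s^*\Xi_{s'}=0\quad(s\ne s').
\end{equation}
Moreover $\|\Xi_s\|,\|H_s\|\le C\Lambda$. Choose an integer $m\le Cn$ such
that $P'$, $\Xi_s$ and $H_s$ all belong to $\PP_m$.

\emph{Step 2: a small defect.} Let $\delta=\Lambda^{-4}$ and
$\Sigma=\sum_s\Xi_s^*\Xi_s$, and put
\[
P_0=P'\bigl(I-\tfrac12\delta^2\Sigma\bigr),\qquad
\Delta=I-P_0^*P_0-\delta^2\Sigma .
\]
The relations~\eqref{rel} hold with $P_0$ in place of $P'$. The terms of
order $\delta^2$ in $\Delta$ cancel, so $\|\Delta\|\le C\Lambda^{-12}$.
Also $\Delta\in\PP_{6m}$.

\emph{Step 3: absorption of the defect.} Let $K=8m$. Let $w_0(t)=v(2t)$.
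Let $w_1$ be the trapezoid that equals $1$ on $[1,\frac94]$ and $0$ outside
$[\frac12,\frac52]$, and let $w_{-1}(t)=w_1(-t)$. These three functions
have sum $1$ on $[-\frac94,\frac94]$. For Hermitian $h\in\PP_{9K/4}$, let
$h_s$ be the result of applying the multiplier $\prod_jw_{s_j}(k_j/K)$ to
$h$. Then $\sum_sh_s=h$ and $\|h_s\|\le C\|h\|$. With
$\chi_s(\theta)=\exp(-\frac32iKs\cdot\theta)$ we have $\chi_sh_s\in\PP_K$.
Define
\[
Y(h)=\frac1{2\delta}\sum_sH_s\,\chi_sh_s,\qquad
U=P_0+\delta\sum_s\chi_s\Xi_s+Y(h).
\]
By~\eqref{rel},
\[
U^*U=P_0^*P_0+\delta^2\Sigma+h+Y(h)^*Y(h).
\]
Hence $U$ is paraunitary if and only if
\[
h=\Delta-Y(h)^*Y(h).
\]
The right side is Hermitian and has degree at most $2(K+m)=9K/4$, so it
lies in the same space as $h$. Since $\|Y(h)\|\le C\Lambda^5\|h\|$, it is a
contraction on the ball $\|h\|\le2\|\Delta\|$, with Lipschitz constant at
most $C\Lambda^{-2}$, and it maps this ball into itself. The fixed point
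gives a paraunitary $U\in\PP_{Cn}$ with
$\|U-P'\|\le C\Lambda^{-3}\le Ce^{-\lambda}$.
\end{proof}

\section{Rate of convergence for tight FIR approximations}\label{s:rate}

For a continuous paraunitary symbol $\Phi$, let $\EE_n(\Phi)$ be its
distance to $\PP_n$, and let $\EE_n^{\rm tight}(\Phi)$ be its distance to
the paraunitary elements of $\PP_n$. Clearly
$\EE_n\le\EE_n^{\rm tight}$.

\begin{theorem}\label{rates}
Assume~\eqref{hyp}. There are constants $C,c>0$, depending only on $d$ and
$M$, with the following properties.

{\rm(i)} For every continuous paraunitary $\Phi$ and every $n\ge1$,
\[
\EE^{\rm tight}_{Cn}(\Phi)\le C\,\EE_n(\Phi).
\]

{\rm(ii)} Let $G\in\PP_n$ have frame bounds $A,B$, let $q$ be as
in~\eqref{q}, and let $\Phi$ be the symbol of its canonical tight frame.
Then
\[
\EE_N^{\rm tight}(\Phi)\le C\,q^{\,cN/n}\qquad\text{for all }N\ge Cn .
\]

For $d=1$, part {\rm(i)} also holds for $SU(M)$-valued loops $\Phi$, with
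$SU(M)$-valued approximants.
\end{theorem}

\begin{proof}
(i) We have $\EE_n(\Phi)\le1$, so a best approximation $P\in\PP_n$ has
defect at most $3\EE_n(\Phi)$. Apply Theorem~\ref{main}.

(ii) Let $C$ be the constant in (i), and let $k$ be the largest integer
with $C(2k+1)n\le N$. Then $k+1\ge N/(3Cn)$. Combine (i) with
Lemma~\ref{cheb}.

If $\Phi$ has values in $SU(M)$, then also $\|\det P-1\|\le C\EE_n(\Phi)$,
and we apply Corollary~\ref{square}. We may assume that $\EE_n(\Phi)$ is
small. The monomial $\det U$ is then a constant within $C\EE_n(\Phi)$ of
$1$. Divide one column of $U$ by it.
\end{proof}

Part (i) makes no smoothness assumption. Together with Jackson's theorems
it bounds $\EE_n^{\rm tight}(\Phi)$ by any modulus of smoothness of $\Phi$
at the scale $1/n$. In particular the estimates of Oswald and Shingel hold
with the rate $n^{-\alpha}$ for every $\alpha>0$. Part (ii) is the
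counterpart, for exactly tight approximations, of the exponential estimates
in~\cite{Str99}.

The Gabor structure can be preserved as well. The constant then depends
only on the redundancy $M/a$, however many channels there are.

\begin{corollary}
Let $d=1$ and $M>a$. Let $g$ be supported in $[-s,s]$ with $s\ge M$, and
suppose that the Gabor system $e^{2\pi imk/M}g(k-na)$ has frame bounds
$1\pm\eps$. There is a window $\tilde g$, supported in $[-C's,C's]$, whose
Gabor system is tight and satisfies $\|\tilde F-F\|\le C'\eps$. The
constant $C'$ depends only on $M/a$.
\end{corollary}

\begin{proof}
Let $b=\gcd(a,M)$, $a'=a/b$ and $M'=M/b$. After a discrete Fourier
transform in $m$, the operator $F$ is the direct sum of the matrices
\[
\sqrt M\,\bigl(\overline{g(\rho+lM-na)}\bigr)_{n,l\in\Z},\qquad0\le\rho<M .
\]
If two values of $\rho$ are congruent modulo $b$, their matrices agree up
to shifts of the indices. Each matrix is block Laurent with blocks of size
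$M'\times a'$. The coefficients of its symbol run exactly once through the
values of $\sqrt M\,\bar g$ on $\rho+b\Z$. Thus windows correspond
bijectively to $b$-tuples of $M'\times a'$ symbols. One unit of degree
corresponds to $Ma'$ units of support. Apply Theorem~\ref{main} to each of
the $b$ symbols.
\end{proof}

\noindent{\bf Remarks:}
\begin{itemize}
\item[(i)] The degree must be allowed to grow in Theorem~\ref{main}. The
vector $P=(1+it\cos n\theta)e_1$ has defect $\eps=t^2$. If $U=e_1+Y$ is a
unit vector of degree less than $2n$, then $|Y|^2=-2\Re Y_1$ does not
contain the frequency $2n$. In $t^2\cos^2n\theta$ this frequency has the
coefficient $t^2/4$. It follows that $\|U-P\|\ge\sqrt\eps/9$.

\item[(ii)] The rate in Theorem~\ref{rates}(ii) is optimal apart from the
value of $c$. The symbol $G=(1-qz^n)e_1$ has the parameter $q$
in~\eqref{q}, and $\Phi=(1-qz^n)^{1/2}(1-qz^{-n})^{-1/2}e_1$. The binomial
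series show that the coefficient of $z^{-kn}$ is at least
$4^{-k}\binom{2k}{k}\sqrt{1-q^2}\,q^k$. This is a lower bound for
$\EE_N(\Phi)$ whenever $kn>N$.

\item[(iii)] In higher dimensions $M>a$ is not sufficient. The obstruction
is the one known for compactly supported Wannier functions~\cite{Read}.
Let $M\ge3$ and $0<2(M-a)<d$. A polynomial paraunitary matrix extends to a
Laurent polynomial matrix of determinant one~\cite{Swan}, which is a
product of elementary matrices~\cite{Sus}. It is therefore null-homotopic.
But the manifold of isometric $M\times a$ matrices contains a homologically
nontrivial sphere of dimension $2(M-a)+1\le d$. So there is a continuous
paraunitary $\Phi$ that is not null-homotopic, and
$\EE_n^{\rm tight}(\Phi)\ge1$ for all $n$ although $\EE_n(\Phi)\to0$.

\item[(iv)] For $d\ge2$ we do not know the smallest $M$ for which
Theorem~\ref{main} holds. There is a wide gap between (iii)
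and~\eqref{hyp}. We have not computed the constants, and we have not
imposed reality or symmetry conditions on the filters.
\end{itemize}

\section{Tight frames from the periodic model}\label{s:periodic}

Let $d=1$. Periodizing the filters with period $aL$ amounts to sampling the
polyphase matrix at the points $\theta_j=2\pi j/L$. The periodic system is
tight if and only if all the samples are isometries. Hence tight FIR filter
banks have tight periodizations, compare~\cite{Jan,Str99}. The converse
question is the paraunitary interpolation problem studied by Vaidyanathan
and K{\i}ra\c c~\cite{VK}. In the oversampled case it has a solution of the
smallest possible order of length.

\begin{theorem}
Let $d=1$, $M>a$ and $L\ge1$. Every tight frame for $\ell^2(\Z/aL\Z)$ that
consists of the shifts by multiples of $a$ of $M$ vectors is the
periodization of a tight FIR filter bank in $\ell^2(\Z)$ of degree at most
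$CL$. The constant $C$ depends only on $M$.
\end{theorem}

\begin{proof}
Complete the $L$ given isometries to matrices $W_j\in SU(M)$. Joining
consecutive ones by shortest geodesics gives a $CL$-Lipschitz loop. Let $r$
be a small constant. By Proposition~\ref{crude} there is an $SU(M)$-valued
$W\in\PP_{CL}$ such that $W(\theta_j)^*W_j=e^{b_j}$ with $b_j\in\su(M)$ and
$|b_j|\le r/2$.

For $x=(x_j)\in\su(M)^L$ consider the Fej\'er interpolant
\[
X_x(\theta)=\sum_jx_j
\left(\frac{\sin(L(\theta-\theta_j)/2)}{L\sin((\theta-\theta_j)/2)}\right)^2 .
\]
It belongs to $\PP_L$, and it satisfies $X_x(\theta_j)=x_j$ and
$\|X_x\|\le\max_j|x_j|$. By Lemma~\ref{psi}, on the ball $\max_j|x_j|\le r$
the map
\[
x\mapsto\bigl(\log\Psi_L(X_x)(\theta_j)\bigr)_j
\]
fixes $0$ and differs from the identity by a map with Lipschitz constant
$Cr\le\frac12$. It therefore takes the value $(b_j)$ at some $x$. The first
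$a$ columns of $W\,\Psi_L(X_x)$ form the required symbol.
\end{proof}

The order of the degree cannot be lowered. The periodic tight frames form a
manifold of real dimension $L(2aM-a^2)$, whereas the symbols of degree $N$
depend on only $2aM(2N+1)$ real parameters.

\end{document}
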